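# Worst-Case Distortion of Score-Distillation Restoration under Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP-RPS (Zhang et al., 2026) begins its distortion–perception traversal with an optimization stage that stands in for the MMSE estimator. Its analysis treats this stage as exact MAP estimation and bounds the error by $n/\mu$ for $\mu$-strongly log-concave posteriors in dimension $n$. We determine how far this bound can be improved for the objective that the stage actually minimizes, assuming exact scores and a linear operator with orthonormal rows. Let $\sigma$ be the noise level, let $\kappa=1/(\mu\sigma^2)\ge1$, and suppose the MMSE is at most $D$. A suitable timestep and weight give distortion of order at most
$$\min\big\{n/\mu,\ \kappa D+(n\sigma^2)^{1/3}(\kappa D)^{2/3}\big\}.$$
This is optimal up to an absolute constant when $n\ge512$, between $n/16$ and $n/2$ measurements are taken, $\kappa\ge4$, and $D\ge8/\mu$. In the same setting, exact MAP can have distortion of order $n/\mu$ although the MMSE is $O(1/\mu)$. If $D\ge8(\log_2n)/\mu$, no nonnegative weighting of timesteps gains more than a factor $O(\log^2n)$, even when tuned to the prior. Finally, one linear correction step removes the cube-root term.

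## 1. Introduction

Traversing the distortion–perception (D-P) tradeoff (Blau & Michaeli, 2018; Freirich et al., 2021) requires its low-distortion endpoint, the minimum mean squared error (MMSE) estimator. Averaging diffusion posterior samples approximates this endpoint but is expensive. Stage 1 of MAP-RPS (Zhang et al., 2026) instead runs stochastic gradient descent with the diffusion score at one fixed timestep.

Two results support that design. Theorem 3.2 of Zhang et al. bounds the squared distance between the maximum a posteriori (MAP) and MMSE estimators by $n/\mu$. Their Theorem 3.3 identifies the Stage 1 update with the MAP gradient, under a Gaussian assumption on the reverse diffusion kernel. However, $n/\mu$ is also the largest MMSE that a $\mu$-strongly log-concave posterior can have. The guarantee therefore says little when only a few directions are uncertain. Moreover, without the Gaussian assumption, Stage 1 minimizes an objective different from the MAP objective.

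We analyze that objective directly and obtain matching upper and lower bounds. The table gives the worst-case distortion, up to absolute constants, with the best timestep and weight.

| Estimator | Worst-case distortion | If $\kappa\asymp1$ and $D\asymp1/\mu$ |
|---|---|---|
| Exact MAP | $n/\mu$ | $nD$ |
| Stage 1 | $\min\{n/\mu,\ \kappa D+(n\sigma^2)^{1/3}(\kappa D)^{2/3}\}$ | $n^{1/3}D$ |
| Stage 1, corrected in the measured directions | $\min\{n/\mu,\ \kappa D\}$ | $D$ |

The lower bounds require Assumption 3.3 and $D\ge8/\mu$. The last one also requires $\kappa$ to exceed an absolute constant.

Thus a positive timestep can make Stage 1 polynomially better than the MAP estimator it was meant to compute. In this setting, the bound $n/\mu$ can be improved in order exactly when $D\ll n\sigma^2$. We also show that combining timesteps gains at most logarithmic factors in the worst case. This agrees with the empirical observation of Zhang et al. that one timestep is enough.

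## 2. Backgrounds

### 2.1 Inverse problems and the low-distortion endpoint

Let $X\in\mathbb R^n$ have a prior density $p$ with finite second moment, and let
$$Y=AX+\sigma N,\qquad N\sim\mathcal N(0,I_{n_y}),\qquad AA^\top=I_{n_y},\qquad\sigma>0.$$
After rescaling $Y$, this covers denoising, inpainting, average-pooling super-resolution and Walsh–Hadamard compressed sensing.

Write $X_{\rm MMSE}=\mathbb E[X\mid Y]$ and $D^*=\mathbb E\|X-X_{\rm MMSE}\|^2$. The distortion of an estimator $\hat X$ is
$$\mathcal D(\hat X)=\mathbb E\|X-\hat X\|^2=D^*+\mathbb E\|\hat X-X_{\rm MMSE}\|^2 .$$

A density $\pi$ is $\mu$-strongly log-concave if $-\log\pi(x)-\mu\|x\|^2/2$ is convex.

**Definition 2.1.** The class $\mathcal P(\mu,D)$ consists of the priors with $D^*\le D$ whose posterior is $\mu$-strongly log-concave for every observation. We set
$$\kappa=\frac1{\mu\sigma^2},\qquad \Phi=\min\Big\{\frac n\mu,\ \kappa D+(n\sigma^2)^{1/3}(\kappa D)^{2/3}\Big\}.$$

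A $\mu$-strongly log-concave law has second moment at most $n/\mu$ about its mode (see, e.g., Durmus & Moulines, 2019, Proposition 1). Hence
$$\mathcal D(X_{\rm MAP})\le n/\mu. \tag{1}$$
This form of the source bound does not need its additional hypothesis on the maximum of the posterior density, so we omit that hypothesis.

### 2.2 Diffusion models and the Stage 1 objective

A variance-preserving diffusion at timestep $t$ has effective noise level $\tau=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$. Let $p_\tau=p*\mathcal N(0,\tau^2I)$ and
$$R_\tau(x)=-\mathbb E\log p_\tau(x+\tau\epsilon),\qquad \epsilon\sim\mathcal N(0,I),$$
so that $R_0=-\log p$. This is the regularizer of Renaud et al. (2024). The exact noise predictor $\epsilon^*$ satisfies
$$\mathbb E\,\epsilon^*\big(\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,\epsilon,\ t\big)=\tau\nabla R_\tau(x).$$
The update in Appendix D.2 of Zhang et al. is therefore, up to scaling, a stochastic gradient step on $\frac12\|y-Ax\|^2+wR_\tau(x)$ for some $w>0$.

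More generally, a *weighting* is a finite, nonzero, nonnegative measure $W$ on a bounded subset of $[0,\infty)$. We study
$$\hat X_W\in\arg\min_xJ_W(x),\qquad J_W(x)=\tfrac12\|Y-Ax\|^2+\int R_\tau(x)\,W(d\tau). \tag{2}$$
A *single-timestep* weighting has the form $w\delta_\tau$ with $\tau\ge0$. Exact MAP corresponds to $\sigma^2\delta_0$. General weightings give the score-distillation regularizers of Poole et al. (2023) and RED-diff (Mardani et al., 2024).

## 3. Worst-case distortion of Stage 1

Proofs of the theorems in this section are given in Appendices B and C.

### 3.1 MMSE approximation at a positive timestep

**Theorem 3.1.** *Suppose every posterior is $\mu$-strongly log-concave. Let $0<\rho\le1/3$, $\tau^2=\rho\sigma^2$ and $W=(\sigma^2-\tau^2)\delta_\tau$. Then $J_W$ is convex and coercive, and*
$$\big(\mathbb E\|\hat X_W-X_{\rm MMSE}\|^2\big)^{1/2}\le\sqrt{6(1+\kappa/\rho)D^*}+\rho\sigma\sqrt{n_y}.$$

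The prior itself need not be log-concave. The first term bounds a smoothed mode-to-mean gap and decreases with the timestep. The second bounds the measurement noise left in the estimate and increases with it. Balancing them gives the following corollary.

**Corollary 3.2.** *If $\kappa\ge1$, there is a single-timestep weighting, depending only on $(n,\sigma,\mu,D)$, such that $\mathcal D(\hat X_W)\le49\Phi$ on all of $\mathcal P(\mu,D)$.*

Indeed, Theorem 3.1 gives $\mathcal D\le D+16\kappa D/\rho+2\rho^2n\sigma^2$. Take $\rho=\min\{1/3,(\kappa D/(n\sigma^2))^{1/3}\}$, or use (1) if $\Phi=n/\mu$.

### 3.2 Lower bounds for all timesteps and weights

**Assumption 3.3.** We have $n\ge512$, $\ n/16\le n_y\le n/2$, and $\kappa\ge4$.

These measurement ratios include inpainting with half of the pixels missing, $2\times$ compressed sensing and $4\times$ super-resolution.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following hold for every $A$, $\sigma$ and $\mu$ satisfying Assumption 3.3.*

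*(a) Some prior in $\mathcal P(\mu,3/\mu)$ satisfies $\mathcal D(\hat X_{w\delta_0})\ge cn/\mu$ for every $w>0$.*

*(b) If $D\ge8/\mu$, then for every single-timestep weighting $W$, some prior in $\mathcal P(\mu,D)$ satisfies $\mathcal D(\hat X_W)\ge c\,\Phi$.*

*(c) If $D\ge8(\log_2n)/\mu$, some prior in $\mathcal P(\mu,D)$ satisfies*
$$\mathcal D(\hat X_W)\ge\frac{c\,\Phi}{(\log_2n)^2}\qquad\text{for every weighting }W.$$

*All these priors are log-concave and centrally symmetric.*

The construction leaves no good choice of regularization strength. A weak regularizer passes noise into measured directions in which the prior is narrow.

A strong regularizer fails on a different part of the prior, where a wide coordinate is coupled to $k$ narrow, unmeasured coordinates. The optimizer sets the narrow coordinates to zero, which is an atypical value for them. There the density confines the wide coordinate about $\sqrt k$ times more tightly than its marginal does, so the estimate is shrunk too far.

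### 3.3 Correction in the measured directions

The noise term in Theorem 3.1 comes from a known affine map, which can be inverted.

**Theorem 3.5.** *(a) Suppose every posterior is $\mu$-strongly log-concave, and take $W$ as in Theorem 3.1 with $\rho=1/3$. Then*
$$\tilde X=\hat X_W-\tfrac12A^\top(Y-A\hat X_W)\qquad\text{satisfies}\qquad\mathcal D(\tilde X)\le(7+18\kappa)D^*.$$

*(b) Suppose Assumption 3.3 holds and $\kappa\ge1344$. Then parts (b) and (c) of Theorem 3.4 hold with $\min\{n/\mu,\kappa D\}$ in place of $\Phi$, simultaneously for all estimators $\hat X_W+A^\top u(Y)$ with $u$ measurable.*

The estimator in (a) needs no knowledge of $\mu$ or $D^*$, and the correction uses no further score evaluation. Its guarantee is a dimension-free multiple of the MMSE. By (b), changing the measured component cannot remove the factor $\kappa$.

## 4. Conclusion

In the setting of Section 3.2, the bound $n/\mu$ has the right order for exact MAP, even when the MMSE is $O(1/\mu)$. The objective implemented in Stage 1 obeys the finer law $\Phi$. Weighting several timesteps changes this law by at most logarithmic factors, while one linear correction removes its cube-root term.

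**Limitations and future work.** The results concern exact minimizers in pixel space with exact scores. They do not cover early stopping, nonlinear decoders or general blur operators. The upper bounds include denoising, but the lower bounds use the kernel of $A$. We have not determined whether the logarithmic loss in Theorem 3.4(c) is necessary, and the constants are not optimized.

# Appendix

Appendix A discusses the closest earlier work. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A. More related works

Renaud et al. (2024) express $R_\tau$ as a relative entropy and prove convergence of stochastic gradient descent on the single-timestep objective. They also study its critical points as $\tau\to0$. Pesme et al. (2025) prove convergence rates to the MAP denoiser for log-concave priors. These analyses address optimization or approximation of the MAP. Here the target is the posterior mean, and the best timestep can be strictly positive.

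Katsevich & Rigollet (2024) show that Gaussian variational inference approximates the mean better than the mode does, for smooth posteriors in a large-sample regime. Theorem 3.1 assumes neither smoothness nor approximate normality.

Gribonval (2011) represents each Gaussian MMSE denoiser as a penalized least-squares estimator. Liu (2026) shows that one penalty cannot do so at two noise levels for a compactly supported prior other than a point mass. Those results concern arbitrary penalties, whereas ours concern the penalties supplied by score distillation.

The weight $\sigma^2-\tau^2$ comes from rewriting a Gaussian likelihood as a tilt of the smoothed prior. The same computation underlies the tilted transport of Bruna & Han (2024). Joint log-concavity of a Gaussian integral in its location and covariance is a classical consequence of Prékopa's theorem. We use it to avoid a dimension-dependent term.

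## B. Theoretical analysis of the upper bounds

### B.1 Lemmas

**Lemma B.1** (Prékopa, 1973; Brascamp & Lieb, 1976). *Marginals of log-concave functions are log-concave. If $\pi$ is $\mu$-strongly log-concave, then $\operatorname{Cov}(\pi)\preceq I/\mu$, and $\pi_\tau=\pi*\mathcal N(0,\tau^2I)$ is $(1/\mu+\tau^2)^{-1}$-strongly log-concave.*

**Lemma B.2.** *Let $\pi$ be $\mu$-strongly log-concave with mean $\bar x$, and put $D_\pi=\operatorname{tr}\operatorname{Cov}(\pi)$. For $\tau>0$ and a positive definite matrix $S$, define*
$$g(x,S)=-\mathbb E_\epsilon\log\int\pi(z)\exp\Big(\frac{\langle\epsilon,z\rangle}\tau-\frac{(z-x)^\top S^{-1}(z-x)}{2\tau^2}\Big)dz .$$
*Then $g$ is jointly convex, and*
$$g(\bar x,S)\le\frac{\|S^{-1}\|_{\rm op}D_\pi}{2\tau^2},\qquad g(x,I)\ge\frac{\|x-\bar x\|^2}{2(1/\mu+\tau^2)}. \tag{3}$$

*Proof.* The map $(u,S)\mapsto u^\top S^{-1}u$ is jointly convex. The integrand is therefore log-concave in $(z,x,S)$, and Lemma B.1 gives convexity of $g$. The first inequality in (3) follows from Jensen's inequality and $\mathbb E\epsilon=0$.

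Expanding the Gaussian kernel shows that
$$g(x,I)=\mathrm{KL}\big(\mathcal N(x,\tau^2I)\,\|\,\pi_\tau\big).$$
Every linear tilt of $\pi_\tau$ has covariance at most $(1/\mu+\tau^2)I$ by Lemma B.1. Hence
$$\log\mathbb E_{U\sim\pi_\tau}e^{\langle\theta,U-\bar x\rangle}\le(1/\mu+\tau^2)\|\theta\|^2/2.$$
The variational formula for relative entropy now gives
$$g(x,I)\ge\langle\theta,x-\bar x\rangle-(1/\mu+\tau^2)\|\theta\|^2/2.$$
Maximizing over $\theta$ proves the second inequality. ∎

### B.2 Proof of Theorem 3.1

Fix $y$ and let $\pi$ be the posterior, so that $p(z)\propto\pi(z)\exp(\|y-Az\|^2/(2\sigma^2))$. Make the invertible affine change of variables
$$x=x'+\rho A^\top(y-Ax'),\qquad\text{equivalently}\qquad x'=x-\tfrac\rho{1-\rho}A^\top(y-Ax). \tag{4}$$
Put $S_1=(I-\rho A^\top A)^{-1}$. Completing the square gives
$$\|x-z\|^2-\rho\|y-Az\|^2+\tfrac\rho{1-\rho}\|y-Ax\|^2=(z-x')^\top S_1^{-1}(z-x').$$
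Insert this identity in the integral defining $p_\tau(x+\tau\epsilon)$ and use $\mathbb E\langle\epsilon,x\rangle=0$. We obtain
$$\frac{J_W(x)}{\sigma^2-\tau^2}=g(x',S_1)+\text{const}.$$
In particular, $J_W$ is convex.

The lower bound in (3) is available at $S=I$, so we reflect $S_1$ through $I$. Let $S_0=2I-S_1$. Since $\rho\le1/3$, we have $I\preceq S_1\preceq\frac32I$ and $S_0\succeq\frac12I$. For every $x'$, Lemma B.2 gives
$$\frac{\|x'-\bar x\|^2}{8(1/\mu+\tau^2)}\le g\Big(\frac{x'+\bar x}2,I\Big)\le\frac{g(x',S_1)+g(\bar x,S_0)}2\le\frac{g(x',S_1)}2+\frac{D_\pi}{2\tau^2}.$$
This proves coercivity. A minimizer $\hat x'$ satisfies $g(\hat x',S_1)\le g(\bar x,S_1)\le D_\pi/(2\tau^2)$. Consequently,
$$\|\hat x'-\bar x\|^2\le\frac{6(1/\mu+\tau^2)}{\tau^2}D_\pi=6(1+\kappa/\rho)D_\pi. \tag{5}$$

By (4),
$$\hat x-\bar x=(I-\rho A^\top A)(\hat x'-\bar x)+\rho A^\top(y-A\bar x).$$
We have $\mathbb ED_\pi=D^*$. Conditional Jensen gives $\mathbb E\|Y-AX_{\rm MMSE}\|^2\le\mathbb E\|Y-AX\|^2=n_y\sigma^2$. The triangle inequality in $L^2$ completes the proof. ∎

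### B.3 Proof of Theorem 3.5(a)

For $\rho=1/3$, equation (4) gives $\tilde X=\hat x'$. Average (5) over $Y$ and add $D^*$. ∎

## C. Theoretical analysis of the lower bounds

Rescale so that $\sigma=1$ and $\kappa=1/\mu$. After an orthogonal change of coordinates, $A$ selects $n_y$ coordinates. Both operations preserve the family (2).

Our priors are products of blocks with separate observations. For such priors, $R_\tau$ and $J_W$ are sums over blocks, so each block is estimated separately. For a fixed $0<\eta\le1/2$, put
$$H=\int\frac{W(d\tau)}{\eta^2+\tau^2}>0 .$$
A coordinate with prior $\mathcal N(0,\eta^2)$ contributes the penalty $Hx^2/2$, up to a constant. If it is measured, its estimate is $y/(1+H)$, and
$$\text{its distortion is at least }(1+H)^{-2}. \tag{6}$$

### C.1 Construction and lemmas

Fix an integer $k\ge1$ and positive numbers $b,L$ with $b\le\kappa\le L^2$. Put $\alpha=\sqrt{2/\kappa}$ and $\beta=\sqrt{1-\alpha^2}$, so that $\beta^2\ge1/2$.

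A *$k$-block* uses one measured coordinate $o$ and $k+1$ unmeasured coordinates $(o',z)\in\mathbb R\times\mathbb R^k$. Rotate the first two by setting $t=\alpha o+\beta o'$ and $q=\beta o-\alpha o'$. The block's observation is then
$$y=\alpha t+\beta q+N,\qquad N\sim\mathcal N(0,1).$$
Let $q\sim\mathcal N(0,\eta^2)$. Independently, let $(t,z)$ have density $e^{-V}/Z$, where
$$V(t,z)=\frac k2\max\Big\{\frac{t^2}{L^2},\frac{\|z\|^2}b\Big\}+\frac{t^2}{2L^2}+\frac{\|z\|^2}{2b}.$$
This prior is log-concave and centrally symmetric.

**Lemma C.1.** *Every posterior of a $k$-block is $(1/\kappa)$-strongly log-concave, and its MMSE is at most $2\kappa$. Moreover, $\mathbb Et^2\le L^2$, and the density of $t$ is at most $14/L$.*

*Proof.* The negative log-posterior is a convex function plus half of the quadratic form
$$\frac{\|z\|^2}b+\frac{q^2}{\eta^2}+(\alpha t+\beta q)^2\ \ge\ \frac{\|z\|^2}\kappa+3q^2+\frac{t^2}\kappa.$$
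Here we used $(\alpha t+\beta q)^2\ge\alpha^2t^2/2-q^2$. This proves the first claim.

Since $V$ is homogeneous of degree two on $\mathbb R^{k+1}$, we have $\mathbb EV=(k+1)/2$. Also $V\ge\frac{k+1}2\max\{t^2/L^2,\|z\|^2/b\}$. Hence $\mathbb Et^2\le L^2$ and $\mathbb E\|z\|^2\le b$. Estimating $(t,q,z)$ by $(y/\alpha,0,0)$ has error at most $5\kappa/8+1/4+b\le2\kappa$.

The density $f$ of $t$ is nonincreasing in $|t|$. If $|t|\le L/2$, the maximum in $V$ equals $\|z\|^2/b$ whenever $\|z\|^2\ge b/4$. Therefore
$$\frac{f(t)}{f(0)}\ge e^{-1/8}\,\mathbb P\Big(\chi_k^2\ge\frac{k+1}4\Big)\ge e^{-1/8}\,\mathbb P\Big(\chi_k^2\ge\frac k2\Big)\ge\frac{e^{-1/8}}{12}\ge\frac1{14},$$
by the Paley–Zygmund inequality. Integrating over $[-L/2,L/2]$ gives $f(0)\le14/L$. ∎

Set $a=1/112$ and
$$\gamma_k(\tau)=\max\Big\{\frac{a^2b}{2(b+\tau^2)},\ \ \frac{a^2k}8\,\mathbf 1\Big[\tau^2\le\frac{a^2b}{32k}\Big]\Big\}.$$

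**Lemma C.2.** *Let $R_\tau$ be the regularizer of the $(t,z)$-prior. If $|t|\ge aL$, then $R_\tau(t,z)-R_\tau(0,0)\ge\gamma_k(\tau)$ for all $z$ and all $\tau\ge0$.*

*Proof.* The potential $V$ is even and $L^{-2}$-strongly convex. By Lemma B.1, $R_\tau$ is even and $(L^2+\tau^2)^{-1}$-strongly convex. The difference is thus at least $a^2L^2/(2(L^2+\tau^2))$. Since $L^2\ge b$, this gives the first term of $\gamma_k$.

Now let $\tau^2\le a^2b/(32k)$. Write $Zp_\tau(u)=\mathbb Ee^{-V(u+\tau\xi)}$ with $\xi$ standard Gaussian. Jensen's inequality gives
$$R_\tau(0,0)-\log Z\le\mathbb EV(\sqrt2\,\tau\epsilon)\le(k+1)\tau^2\Big(\frac1{L^2}+\frac kb\Big)\le\frac{4k^2\tau^2}b\le\frac{a^2k}8 .$$
On the other hand, $V\ge kt^2/(2L^2)$. A one-dimensional Gaussian integral then gives
$$Zp_\tau(u)\le\exp\Big(-\frac{u_1^2}{2(L^2/k+\tau^2)}\Big),$$
where $u_1$ is the $t$-coordinate of $u$. Since $\tau^2\le L^2/k$,
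$$R_\tau(t,z)-\log Z\ge\frac{t^2}{2(L^2/k+\tau^2)}\ge\frac{a^2k}4 .$$
Subtracting the two bounds proves the lemma. ∎

**Lemma C.3.** *The estimate of $t$ given by (2) satisfies $\mathbb E(t-\hat t)^2\ge a^2L^2/4$ if either $L^2=\kappa$ or*
$$\int\gamma_k\,dW>\frac{16HL^2}{(1+H)\kappa}. \tag{7}$$

*Proof.* Suppose (7) holds. Minimizing over $q$ reduces the block objective, up to a constant, to
$$\frac H{H+\beta^2}\,\frac{(y-\alpha t)^2}2+\int\big(R_\tau(t,z)-R_\tau(0,0)\big)\,W(d\tau).$$
Its value at $(0,0)$ is at most $Hy^2/(1+H)$. By Lemma C.2 and (7), the minimizer satisfies $|\hat t|<aL$ whenever $y^2\le16L^2/\kappa$.

Lemma C.1 gives $\mathbb Ey^2\le2L^2/\kappa+5/4\le4L^2/\kappa$, so that event has probability at least $3/4$. The same lemma gives $\mathbb P(|t|\ge2aL)\ge1-56a=1/2$. Both events occur together with probability at least $1/4$, and then $|t-\hat t|\ge aL$.

Suppose instead that $L^2=\kappa$. The differential entropy of $t$ is at least $\log(L/14)$. The Gaussian capacity bound gives $I(t;y)\le\frac12\log(1+\alpha^2L^2)=\frac12\log3$. Since Gaussians maximize entropy for a given variance, every estimator has error at least
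$$\frac{(L/14)^2}{3\cdot2\pi e}\ge\frac{a^2L^2}4.\qquad\blacksquare$$

**Lemma C.4.** *Suppose $b\ge\eta^2$. Let $K$ be the smallest power of two with $K\ge b/\eta^2$, and put $c_1=a^4/512$. For every $\tau\ge0$, some $k(\tau)\in\{1,2,4,\dots,K\}$ satisfies*
$$\gamma_{k(\tau)}(\tau)\ge\frac{c_1b}{\eta^2+\tau^2}.$$

*Proof.* If $\tau^2>a^2b/32$, then $b+\tau^2\le33\tau^2/a^2$, so $\gamma_1(\tau)\ge a^4b/(66\tau^2)$.

Otherwise, take the largest listed $k$ with $\tau^2\le a^2b/(32k)$. Either $k=K\ge b/\eta^2$, or $k>a^2b/(64\tau^2)$. In both cases $\gamma_k(\tau)\ge a^2k/8$ suffices. ∎

### C.2 Proof of Theorem 3.4

**Part (a).** Use one block with
$$k=\lfloor n/4\rfloor,\qquad b=\kappa,\qquad\eta=1/2,\qquad L^2=\max\{\kappa,\ a^2k\kappa/1024\}.$$
Give all remaining coordinates independent $\mathcal N(0,1/n)$ priors. By Lemma C.1, the posteriors are $\mu$-strongly log-concave and $D^*\le2\kappa+1\le3\kappa$.

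For $W=w\delta_0$, we have $H=4w$ and $\int\gamma_k\,dW\ge wa^2k/8$. If $L^2>\kappa$, the right side of (7) is at most $wa^2k/16$. Lemma C.3 therefore applies for every $w$ and gives distortion at least $a^2L^2/4\ge cn\kappa$.

**Parts (b) and (c): the prior.** Put $\Lambda=1$ for (b) and $\Lambda=\log_2n$ for (c), so that $D\ge8\kappa\Lambda$. Define
$$D'=\min\{D,n\},\qquad\eta^2=\frac{D'}{4n},\qquad B=\frac{D'}{64\Lambda},\qquad M=\Big\lceil\frac B\kappa\Big\rceil,\qquad b=\frac BM .$$
Then $\min\{B,\kappa/2\}\le b\le\kappa$ and $B/\eta^2=n/(16\Lambda)\ge1$. Hence $b\ge\eta^2$, and Lemma C.4 applies with $K<2b/\eta^2\le n/8$.

For (b), where $W=w\delta_\tau$, let $\mathcal K=\{k(\tau)\}$. For (c), let $\mathcal K=\{1,2,4,\dots,K\}$. In both cases $|\mathcal K|\le\Lambda$. Let $h\ge1$ be a parameter, to be chosen independently of $W$, and set
$$L^2=\max\Big\{\kappa,\ \frac{c_1b\kappa h}{32\Lambda}\Big\}.$$
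The prior consists of $M$ independent $k$-blocks for each $k\in\mathcal K$, with independent $\mathcal N(0,\eta^2)$ priors on all other coordinates. In case (c) it does not depend on $W$.

The blocks fit in the available coordinates. The number of unmeasured coordinates they use is at most
$$M\sum_{k\in\mathcal K}2k\le4MK\le8B/\eta^2\le n/2.$$
The number of measured coordinates they use is at most $M\Lambda\le n/256+\log_2n\le n/32$. Thus at least $n/32$ measured Gaussian coordinates remain.

By Lemma C.1, every posterior is $\mu$-strongly log-concave, and
$$D^*\le2\kappa M\Lambda+n\eta^2\le2B\Lambda+2\kappa\Lambda+D/4\le D .$$
So the prior belongs to $\mathcal P(\mu,D)$.

**Parts (b) and (c): the distortion.** If $1+H<h$, then (6) gives
$$\mathcal D(\hat X_W)\ge\frac n{32h^2}. \tag{8}$$

Now suppose $1+H\ge h$. Integrating Lemma C.4 gives $\sum_{k\in\mathcal K}\int\gamma_k\,dW\ge c_1bH$. Some $k\in\mathcal K$ therefore has $\int\gamma_k\,dW\ge c_1bH/\Lambda$. If $L^2>\kappa$, the right side of (7) is at most $c_1bH/(2\Lambda)$. Lemma C.3 thus applies to all $M$ blocks of this size, and
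$$\mathcal D(\hat X_W)\ge\frac{Ma^2L^2}4\ge c_2Eh,\qquad\text{where }E=\frac{\kappa D'}{\Lambda^2},\quad c_2=\frac{a^2c_1}{8192}. \tag{9}$$

Choose $h=\max\{1,(n/E)^{1/3}\}$. If $E\ge n$, then $h=1$ and only case (9) can occur. If $E<n$, both (8) and (9) are at least $c_2n^{1/3}E^{2/3}$. In all cases,
$$\mathcal D(\hat X_W)\ge c_2\max\{E,\ n^{1/3}E^{2/3}\}\ge\frac{c_2}{2\Lambda^2}\big(\kappa D'+n^{1/3}(\kappa D')^{2/3}\big)\ge\frac{c_2\Phi}{2\Lambda^2}.$$
For the last step, either $D'=D$, or $\kappa D'=n/\mu\ge\Phi$. ∎

### C.3 Proof of Theorem 3.5(b)

Use the priors of parts (b) and (c) with $h=1$, so that case (9) always occurs. Adding $A^\top u(Y)$ leaves the unmeasured coordinates unchanged. It therefore suffices to bound the error in $o'=\beta t-\alpha q$ in the $M$ blocks counted in (9).

Put $\theta=\beta^2/(H+\beta^2)\in(0,1)$. The minimizing value of $q$ is $\hat q=\theta(y-\alpha\hat t)/\beta$. Hence
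$$o'-\hat o'=\Big(\beta+\frac{\theta\alpha^2}\beta\Big)(t-\hat t)+\alpha\Big((\theta-1)q+\frac\theta\beta N\Big).$$
By Lemma C.3, the first term has $L^2$ norm at least $aL/(2\sqrt2)$. The second has $L^2$ norm at most $3\alpha/2$. This is at most $aL/(4\sqrt2)$, because $L\ge\sqrt\kappa$ and $\kappa\ge1344=12/a$.

Each of the $M$ blocks therefore contributes at least $a^2L^2/32$. As in (9), the total is at least
$$\frac{c_2E}8=\frac{c_2}{8\Lambda^2}\min\Big\{\kappa D,\ \frac n\mu\Big\}.\qquad\blacksquare$$
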